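# Optimal Corruption Exponents in Partial Monitoring: Every Rational up to 4/7, Then a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial monitoring models sequential decisions in which the learner observes a symbol instead of its loss. In stochastic environments with corruption level $C$, the known best-of-both-worlds algorithms pay $C^{1/2}$ in locally observable games and $C^{2/3}$ in globally observable games, mirroring the two minimax rates. We determine how far the exponent of $C$ can be lowered once the game and a lower bound on the suboptimality gap are fixed. In every finite globally observable game, the optimal exponent is either exactly $2/3$ or at most $4/7$, and an explicit condition separates the two cases. Conversely, every rational number in $(0,4/7]$ is the optimal exponent of some non-degenerate game at gap $1/4$. The closure of the set of optimal exponents is therefore $[0,4/7]\cup\{2/3\}$. The upper bounds do not require knowledge of $C$ and keep $O(\log T)$ regret in the absence of corruption.

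## 1 Introduction

A partial monitoring (PM) game $\mathcal G=(\mathcal L,\Phi)$ has $k$ actions, $d$ outcomes, losses $\mathcal L\in[0,1]^{k\times d}$ and feedback $\Phi\in\Sigma^{k\times d}$. In round $t$, an adversary who has seen the past selects an outcome $x_t$. The learner selects an action $A_t$ and sees only $\sigma_t=\Phi_{A_tx_t}$. Its pseudo-regret is
$$
\mathsf{Reg}_T=\max_{a}\mathsf{Reg}_T(a),\qquad \mathsf{Reg}_T(a)=\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\Big].
$$
The classification theorem allows only two nontrivial sublinear minimax rates: $T^{1/2}$ for locally observable games and $T^{2/3}$ for the other globally observable games (Bartók et al., 2014; Lattimore & Szepesvári, 2019a).

Best-of-both-worlds (BOBW) algorithms nearly attain these rates and have much smaller regret in stochastic environments. They also tolerate corruption. Tsuchiya, Ito and Honda (2024) combine exploration by optimization with hybrid regularizers to obtain, at minimum gap $\Delta$ and corruption level $C$,
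$$
\frac{\log T}{\Delta}+\sqrt{\frac{C\log T}{\Delta}}
$$
in locally observable games. For globally observable games they obtain
$$
\frac{\log T}{\Delta^2}+\Big(\frac{C^2\log T}{\Delta^2}\Big)^{1/3}.
$$
Both displays omit game-dependent factors. Tsuchiya and Ito (2024) improve these factors and the logarithms in the second bound, but the exponent of $C$ remains $2/3$.

Since corruption interpolates between stochastic and adversarial environments, one might expect these exponents to be optimal. For experts and multi-armed bandits, Ito (2021) proves that $1/2$ is. We ask the same question for a given PM game. Let $\gamma^*(\mathcal G,\Delta)$ be the best exponent of $C$ that can be guaranteed over all environments with gap at least $\Delta$ (Definition 2).

**Table 1.** Dependence of the regret on $C$ for a fixed game and gap, without logarithmic factors. The set $B_\Delta$ is defined in Section 2.2 and "obstructed" in Definition 4.

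| Games | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Locally observable | Tsuchiya et al. (2024) | $C^{1/2}$ | – |
| Globally observable | Tsuchiya et al. (2024); Tsuchiya & Ito (2024) | $C^{2/3}$ | – |
| Globally observable, $B_\Delta$ obstructed | **Theorems 5 and 7** | $C^{2/3}$ | $C^{2/3}$ |
| Globally observable, $B_\Delta$ not obstructed | **Theorems 5 and 7** | $C^{4/7}$ | – |
| $\mathcal G_\gamma$ for rational $\gamma\in(0,4/7]$, $\Delta=1/4$ | **Theorems 6 and 7** | $C^\gamma$ | $C^\gamma$ |

**Contributions of this paper.** Our main result is the following.

**Theorem 1.**

*(a) For every globally observable game and every gap $\Delta>0$ that it admits, either $\gamma^*(\mathcal G,\Delta)=2/3$ or $\gamma^*(\mathcal G,\Delta)\le4/7$.*

*(b) For every rational $\gamma\in(0,4/7]$, there is a non-degenerate globally observable game $\mathcal G_\gamma$ with $\gamma^*(\mathcal G_\gamma,1/4)=\gamma$.*

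Thus, whenever the exponent $2/3$ can be improved at all, it can be improved to $4/7$, and this statement fails for any smaller number.

We prove the theorem by studying regret against a subset of the actions. Section 3 establishes the gap between $4/7$ and $2/3$ for this problem, and Section 4 constructs the games $\mathcal G_\gamma$. In particular, the classification theorem breaks down when the learner competes with only three of the Pareto optimal actions. Section 5 transfers these results to corrupted environments. For $C\le T^{1/5}$, the transfer also preserves $\widetilde O(T^{2/3})$ adversarial regret against all actions. Appendix A discusses the origins of the techniques.

## 2 Preliminaries

This section fixes notation and defines the corruption exponent.

**Notation.** We write $\mathcal P_d$ and $\mathcal P_B$ for the distributions on $[d]$ and on a set $B$, and $\ell_a$ for row $a$ of $\mathcal L$. The law of $\Phi_{cx}$ under $x\sim\nu$ is $P_c^\nu$. The Hellinger distance $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ satisfies $\|P-P'\|_1\le2H(P,P')$. The letter $K$ denotes a positive constant that may change between occurrences. It may depend on the game, the gap and the exponent under discussion, but never on $n$, $T$, $C$ or $\beta$.

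### 2.1 Basic Concepts in Partial Monitoring

The gap of action $a$ at $\nu\in\mathcal P_d$ is $g_a(\nu)=\max_c(\ell_a-\ell_c)^\top\nu$, and its cell is $\mathcal C_a=\{\nu:g_a(\nu)=0\}$. The set $\Pi$ of Pareto optimal actions consists of those with full-dimensional cells. These cells cover $\mathcal P_d$. A game is non-degenerate if all other cells are empty.

We assume that the rows of $\mathcal L$ are distinct, that $|\Pi|\ge2$, and that the game is globally observable. The last assumption means that some $G:[k]\times\Sigma\to\mathbb R^k$ satisfies
$$
\sum_{c=1}^k\big(G(c,\Phi_{cx})_b-G(c,\Phi_{cx})_a\big)=\mathcal L_{bx}-\mathcal L_{ax}\qquad(a,b\in\Pi,\ x\in[d])\tag{1}
$$
(Lattimore & Szepesvári, 2020, Lemma 4). Put $c_{\mathcal G}=\max\{1,2k\|G\|_\infty\}$. Our general results do not need non-degeneracy.

We use Hoffman's bound (1952). For a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times its largest violation. The constant depends only on the system.

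### 2.2 The Corruption Exponent

We follow the corruption model of Tsuchiya et al. (2024). In each round, $x'_t\sim\nu^*$ is drawn independently of the past. The adversary, knowing $x'_t$ and the past but not $A_t$, replaces it by $x_t$. The corruption level is
$$
C=\mathbb E\sum_{t=1}^T\max_a|\mathcal L_{ax_t}-\mathcal L_{ax'_t}|.
$$
The environment has gap at least $\Delta$ if some action $a^*$ satisfies $(\ell_a-\ell_{a^*})^\top\nu^*\ge\Delta$ for all $a\ne a^*$. In that case $\mathsf{Reg}_T=\mathsf{Reg}_T(a^*)$ whenever $C\le\Delta T/2$.

Let $B_\Delta\subseteq\Pi$ be the set of actions that can serve as $a^*$ at gap $\Delta$. The game *admits* $\Delta$ if $B_\Delta\neq\emptyset$.

**Definition 2.** The *corruption exponent* $\gamma^*(\mathcal G,\Delta)$ is the infimum of the numbers $\gamma\ge0$ with the following property. There is a constant $K$ such that, for each $T\ge2$, one algorithm satisfies
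$$
\mathsf{Reg}_T\le K(1+C)^\gamma\log T
$$
in all environments with gap at least $\Delta$ and $C\le\Delta T/2$.

## 3 Regret against a Subset of Actions

This section studies, for nonempty $B\subseteq\Pi$, the minimax value
$$
\mathcal V_n(B)=\min_{\text{algorithm}}\ \max_{\text{adversary}}\ \max_{b\in B}\ \mathsf{Reg}_n(b)\in[0,n].
$$
The learner may still play all $k$ actions, and the adversary is adaptive.

### 3.1 A One-Round Problem for the Log-Barrier

A *configuration* on $B$ consists of weights $q\in\mathcal P_B$ and a distribution $\nu_b\in\mathcal P_d$ for each $b\in B$. For each action $c$, define
$$
r_c=\sum_{b\in B}q_b(\ell_c-\ell_b)^\top\nu_b,\qquad h_c=\max_{b,b'\in B}H(P_c^{\nu_b},P_c^{\nu_{b'}}).
$$
Thus $r_c$ is the Bayesian regret of $c$, and $h_c$ measures how well $c$ distinguishes the distributions. For $\beta>0$, the *value* of the configuration is $\min_c(r_c-\beta h_c^2)$. Let $\Lambda_B(\beta)$ be the positive part of the supremum of these values. A configuration of value $\varepsilon>0$ satisfies
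$$
\varepsilon+\beta h_c^2\le r_c\le1\qquad\text{for every }c.\tag{2}
$$

**Lemma 3.** *For all $n\ge1$ and $\beta>0$,*
$$
\mathcal V_n(B)\le n\Lambda_B(\beta)+32k\beta\log(n+1)+k.
$$

The proof, in Appendix B.1, is a standard Bayesian argument with the log-barrier potential. With this potential, $h_c$ carries no factor $q_b$, which we need when some weights are very small.

### 3.2 The Gap between 4/7 and 2/3

**Definition 4.** The set $B$ is *obstructed* if there are $\nu_0\in\mathcal P_d$, with set of optimal actions $S$, and a configuration on a nonempty subset of $B\cap S$, such that:

1. for each $c\in S$, the law $P_c^{\nu_b}$ does not depend on $b$;
2. for each $c\in[k]$ and each symbol $\sigma$ with $P_c^{\nu_0}(\sigma)=0$, the probability $P_c^{\nu_b}(\sigma)$ does not depend on $b$;
3. $r_c>0$ for each $c\in S$.

In words, the actions that are cheap near $\nu_0$ all have positive regret, and neither they nor any rare symbol can distinguish the alternatives.

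**Theorem 5.** *Every nonempty $B\subseteq\Pi$ satisfies $\mathcal V_n(B)\le Kn^{2/3}\log(n+1)$. If $B$ is obstructed, then $\mathcal V_n(B)\ge n^{2/3}/K$ for all large $n$. Otherwise,*
$$
\mathcal V_n(B)\le Kn^{4/7}\log(n+1).
$$

The proof is in Appendix B.2. The exponent arises as follows. A regret budget $\beta$ buys $\beta$ observations of every action, which determine the loss differences to accuracy $\beta^{-1/2}$. The actions that still look optimal cost only $\beta^{-1/2}$ per round, so the same budget buys $\beta^{3/2}$ observations of each. Their signal laws are then known to accuracy $\beta^{-3/4}$. Without an obstruction, this accuracy bounds the regret per round, and $\beta=n\beta^{-3/4}$ gives $\beta=n^{4/7}$.

## 4 Games with a Prescribed Exponent

This section constructs $\mathcal G_\gamma$ for a rational $\gamma\in(0,4/7]$.

### 4.1 Construction

Put $v=4$ if $\gamma\ge1/2$ and $v=2$ otherwise. Choose integers $1\le M\le N$ with
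$$
\frac1\gamma=\frac32+\frac{N}{vM},\tag{3}
$$
and put $J=N-M$. When $v=4$, we have $N\le2M$.

Let $B=\{1,2,3\}$, and let $Q$ be the set of the six permutations of $(2/3,1/3,0)$. The convex hull of $Q$ is $\{q\in\mathcal P_B:\max_bq_b\le2/3\}$.

**Actions.** There are four kinds:

- the three *main* actions in $B$;
- a *shield* for each $\pi\in Q$;
- a *helper* for each $(\pi,\xi)\in Q\times\{0,1\}^N$;
- one *inspector*.

Helpers with $\xi_N=1$ are called *probes*. All actions except the probes and the inspector are called *ordinary*.

**Outcomes.** There is a *plain* outcome $u_c$ for each action $c$ other than the inspector. There is also a *gate* outcome $(l,b,z,e)$ for each gate $l\in\{0,\dots,N\}$, label $b\in B$, coin $z\in B$ and state $e\in\{\mathrm{on},\mathrm{off}\}$.

Let $E_{lb}$ be the set of on-outcomes with gate $l$ and label $b$, and let $E_l=\bigcup_bE_{lb}$. Let $Z$ be the set of off-outcomes if $v=4$, and let $Z=E_N$ if $v=2$.

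**Feedback.**

- An ordinary action shows the outcome, except that the label of an on-outcome is erased.
- A probe shows the label on $E_0$, the coin on $Z$, and a blank elsewhere. Labels and coins use the same three symbols.
- The inspector shows $(l,b)$ on gate outcomes and a blank on plain outcomes.

**Losses.** Put $\xi_0=1$. Let $\omega_l=-1$ for $1\le l\le J$ and $\omega_l=1$ for $J<l\le N$. Define
$$
f_{01}=f_{02}=\xi_J,\quad f_{03}=0,\qquad f_{l1}=f_{l2}=\omega_l\xi_l,\quad f_{l3}=-\omega_l\xi_{l-1}/4\quad(l\ge1).
$$

| Action $c$ | $u_{a'}$, $a'\in B$ | $u_{c'}$, $c'\notin B$ | $E_{lb}$ | off |
|---|---|---|---|---|
| main action $a$ | $\mathbf 1[a\ne a']$ | $1/40$ | $(3+6\cdot\mathbf 1[b\ne a])/40$ | $0$ |
| shield $\pi$ with $\pi_a=2/3$ | $1-\pi_{a'}-1/40$ | $\mathbf 1[c\ne c']/40$ | $(\frac12+6\cdot\mathbf 1[b\ne a])/40$ | $0$ |
| helper $(\pi,\xi)$ | $1-\pi_{a'}-1/40$ | $\mathbf 1[c\ne c']/40$ | $(3+f_{lb}(\xi))/40$ | $0$ |
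| inspector | $1$ | $1$ | $1$ | $1$ |

### 4.2 Regret Bounds and Analysis

**Theorem 6.** *The game $\mathcal G_\gamma$ is non-degenerate and globally observable, and $B_{1/4}=B$. For all large $n$,*
$$
n^\gamma/K\le\mathcal V_n(B)\le Kn^\gamma\log(n+1).
$$

The proof is in Appendix C. It rests on the fact that a hidden label performs a multiplication. Suppose that each $\nu_b$ uses only label $b$ on on-outcomes. The regret of a helper per unit mass of gate $l$ is then proportional to $\sum_bq_bf_{lb}$. With $\alpha=q_3/(4(1-q_3))$,
$$
\sum_bq_bf_{0b}=(1-q_3)\xi_J,\qquad \sum_bq_bf_{lb}=(1-q_3)\,\omega_l(\xi_l-\alpha\xi_{l-1})\quad(l\ge1).\tag{4}
$$
The gates $1,\dots,N$ are balanced when the mean of $\xi_l$ is $\alpha^l$. The learner then has a deficit of order $\alpha^J$ at gate $0$, which it can remove by probing. However, it can probe for free only with probability $\alpha^N$. The two powers determine the exponent. The shields make it possible for the main actions to be optimal with a large gap without creating an obstruction.

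## 5 Corrupted Environments

This section shows that $\mathcal V_n(B_\Delta)$ determines the corruption exponent.

### 5.1 Proposed Algorithm

To *explore with probability $\eta$* means to play a uniformly random action with that probability. For $a,b\in\Pi$, set
$$
\hat y_t(b,a)=\frac k\eta\big(G(A_t,\sigma_t)_b-G(A_t,\sigma_t)_a\big)
$$
on exploration rounds, and $\hat y_t(b,a)=0$ otherwise. By (1), this estimate is unbiased for $\mathcal L_{bx_t}-\mathcal L_{ax_t}$. Its magnitude is at most $c_{\mathcal G}/\eta$, and its conditional second moment is at most $c_{\mathcal G}^2/\eta$.

**Algorithm 1** (input: $B$). For epochs $j=1,2,\dots$, do the following until round $T$.

1. **Learning phase.** Play $j^4$ blocks of $2^j$ rounds, exploring with probability $2^{-j}$ in every round. Give the remaining rounds of each block to a fresh copy of an algorithm that attains $\mathcal V_{2^j}(B)$.
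2. **Marking.** Put $U_j=j^32^j$. Mark $b\in\Pi$ if, for some $a\in B$, the sum of $\hat y_t(b,a)$ over this phase is at least $3U_j$.
3. **Trials.** For each candidate $a\in\Pi$ in turn, initialize $D=0$ and
$$
\Psi_b=32c_{\mathcal G}kj^2+\mathbf 1[b\text{ is marked}]\,U_j/k\qquad(b\in\Pi\setminus\{a\}).
$$
Write $W=\sum_{b\ne a}1/\Psi_b$, with initial value $W_0$. Repeat these steps until $e^{D/j}W\ge8W_0$, at which point the trial *fails*:
   - explore with probability $\eta=4c_{\mathcal G}jW$, and otherwise play $a$;
   - add $W$ to $D$;
   - add $\hat y_t(b,a)-\eta$ to each $\Psi_b$, and recompute $W$.

The variable $\Psi_b$ is the regret that the trial may still spend against $b$. A mark indicates that the learning phase earned enough negative regret against $b$ to pay for a large initial value.

### 5.2 Regret Bounds and Analysis

**Theorem 7.** *If $B_\Delta\ne\emptyset$ and $n\le T$, every algorithm has $\mathsf{Reg}_T\ge\mathcal V_n(B_\Delta)$ in some environment with gap at least $\Delta$ and $C\le n$.*

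*Conversely, suppose that $\mathcal V_n(B)=O(n^\gamma\log n)$ for some $\gamma\in(0,1)$. Algorithm 1 has the following properties for $T\ge2$.*

*(i) If the gap is at least $\Delta$ and $a^*\in B$, then*
$$
\mathsf{Reg}_T(a^*)\le K(C^\gamma+\log T)\log^5(C+2).
$$

*(ii) In every uncorrupted environment with a unique optimal action, in $B$ or not, $\mathsf{Reg}_T\le K\log T$.*

*(iii) Suppose that $B$ is replaced by $\Pi$ in the epochs with $2^j>T^{2/3}$. Then $\mathsf{Reg}_T=\widetilde O(T^{2/3})$ against every adversary. Property (ii) still holds, and (i) holds for $C\le T^{1/5}$.*

The proof is in Appendix D. We can now prove the main result.

*Proof of Theorem 1.* Apply the lower bound of Theorem 7 with $T=\lceil2n/\Delta\rceil$, and part (i) with $B=B_\Delta$. Together they give
$$
\gamma^*(\mathcal G,\Delta)=\limsup_{n\to\infty}\frac{\log(1+\mathcal V_n(B_\Delta))}{\log n}.
$$
Theorem 5 now gives (a), and Theorem 6 gives (b). ∎

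**Remark.** For all sufficiently small $\Delta$, we have $B_\Delta=\Pi$. The classification theorem then gives $\gamma^*=1/2$ or $\gamma^*=2/3$, according to observability. Hence the exponents of Tsuchiya et al. (2024) are the best ones that hold for all gaps at once, and the value $2/3$ does occur.

## 6 Concluding Remarks

The optimal corruption exponents of finite globally observable games are dense in $[0,4/7]$, and the only larger value is $2/3$. Definition 4 identifies exactly when the exponent in the existing $C^{2/3}$ bounds cannot be improved.

Our improvements concern the exponent. The constant in Theorem 7 is exponential in $1/\Delta$, whereas the existing BOBW bounds are polynomial in it. The base algorithm comes from the minimax theorem and need not be efficient. The lower bound in Theorem 6 uses an adaptive adversary, as the model permits, and we do not know the exponents of these games under oblivious corruption. We also leave open whether an irrational exponent can occur.

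## A Additional Related Work

**Other exponents in partial monitoring.** The closest work is Lattimore (2022). He obtains every minimax exponent in $[1/2,1]$ with infinitely many outcomes, and the exponent $4/7$ in a finite game under Rustichini's notion of regret. Our games are finite and globally observable, and Theorem 1 concerns the ordinary pseudo-regret.

Bartók et al. (2012) obtain faster rates when an i.i.d. distribution lies in a locally observable region. A corrupting adversary is not confined to such a region. Lattimore (2015) studies unequal guarantees against different actions in bandits.

**Techniques.** Lemma 3 follows the minimax and potential method of Lattimore and Szepesvári (2019b), with an unweighted information term in the spirit of Lattimore (2022). Lattimore and György (2021) relate such Bayesian bounds to exploration by optimization. We claim no novelty for that lemma.

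Corrupting an initial segment to obtain a lower bound appears in Ito (2021). Combining an adversarial algorithm with a tested stochastic phase goes back to Bubeck and Slivkins (2012), Auer and Chiang (2016), and Lee et al. (2021). Dann et al. (2023) organize their reduction around a candidate action. Algorithm 1 uses these ideas, and asks only for a pseudo-regret bound against $B$ from its base algorithm.

## B Deferred Proofs for Section 3

### B.1 Proof of Lemma 3

We may assume $n\ge k$. There are finitely many deterministic learners, and finitely many pairs consisting of a deterministic adversary and a comparator $b^*\in B$. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary prior on these pairs.

Let $q_t$ be the posterior of $b^*$ given the actions and symbols before round $t$. Put $B_t=\{b:q_{tb}\ge1/n\}$. For $b\in B_t$, let $\nu_{tb}$ be the law of $x_t$ given this history and $b^*=b$.

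Form a configuration from these distributions and the normalized restriction of $q_t$ to $B_t$. Each index outside $B_t$ receives weight zero and a copy of one of the $\nu_{tb}$. Play an action $c$ that minimizes $r_c-\beta h_c^2$. Its conditional regret against $b^*$ is at most
$$
\Lambda_B(\beta)+\beta h_c^2+k/n.\tag{5}
$$

Let $F(q)=-\sum_b\log(q_b+1/n)$ and $Y_b=(q_{t+1,b}+1/n)/(q_{tb}+1/n)$. Since $\mathbb E_tY_b=1$,
$$
\mathbb E_t[F(q_{t+1})-F(q_t)]=\sum_b\mathbb E_t[Y_b-1-\log Y_b]\ge\sum_b\mathbb E_t(\sqrt{Y_b}-1)^2.
$$
Let $\bar P$ be the conditional law of $\sigma_t$. For $b\in B_t$, Bayes' rule gives $X_b:=q_{t+1,b}/q_{tb}=P_c^{\nu_{tb}}(\sigma_t)/\bar P(\sigma_t)$. Moreover, $|Y_b-1|\ge|X_b-1|/2$ and $Y_b\le\max\{1,X_b\}$. Hence $|\sqrt{Y_b}-1|\ge|\sqrt{X_b}-1|/4$, and the last sum is at least
$$
\frac1{16}\sum_{b\in B_t}H^2(P_c^{\nu_{tb}},\bar P)\ge\frac{h_c^2}{32}.
$$
The range of $F$ has length at most $k\log(n+1)$. Summing (5) over the rounds proves the lemma. ∎

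### B.2 Proof of Theorem 5

In Steps 1–3, take $\beta$ large, put $\delta=\beta^{-1/2}$, and fix a configuration of value $\varepsilon>0$.

**Step 1. The general upper bound.** By (2), $h_c\le\delta$ for all $c$. By (1), there is therefore a constant $K_1$ such that
$$
|g_a(\nu_b)-g_a(\nu_{b'})|\le K_1\delta\qquad(a\in\Pi,\ b,b'\in B).\tag{6}
$$
Choose $a\in\Pi$ that is optimal at one of the $\nu_b$. Then
$$
\varepsilon\le r_a=\sum_bq_b\big(g_a(\nu_b)-g_b(\nu_b)\big)\le K_1\delta-\sum_bq_bg_b(\nu_b).\tag{7}
$$
Thus $\Lambda_B(\beta)\le K_1\beta^{-1/2}$. Lemma 3 with $\beta=n^{2/3}$ gives the first claim.

**Step 2. Locating a common face.** For each nonempty $B'\subseteq B$ such that $F_{B'}=\bigcap_{b\in B'}\mathcal C_b$ is nonempty, fix a point $\nu_0$ in the relative interior of $F_{B'}$. Let $S\supseteq B'$ be its set of optimal actions.

A linear function that is nonnegative on $F_{B'}$ and vanishes at $\nu_0$ vanishes on all of $F_{B'}$. Hence every action in $S$ is optimal throughout $F_{B'}$, and every point of $F_{B'}$ is supported within $\operatorname{supp}\nu_0$. Hoffman's bound gives one constant $K_2$, valid for all these sets, such that for every $\nu\in\mathcal P_d$,
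$$
\max\Big\{\max_{c\in S}g_c(\nu),\ \nu\big([d]\setminus\operatorname{supp}\nu_0\big)\Big\}\le K_2\max_{b\in B'}g_b(\nu).\tag{8}
$$

Put $\bar g_b=\max_{b'\in B}g_b(\nu_{b'})$ and $L=2K_1+K_2+2$. For some $u\in\{1,\dots,k+1\}$, the interval $(L^u\delta,L^{u+1}\delta]$ contains none of the numbers $\bar g_b$. Set
$$
B'=\{b\in B:\bar g_b\le L^u\delta\}.
$$
By (6) and (7), some $b$ with $q_b>0$ has $\bar g_b\le2K_1\delta$. Thus $B'$ has positive weight. Also $F_{B'}\ne\emptyset$ for small $\delta$, since otherwise $\max_{b\in B'}g_b$ would have a positive minimum on the simplex.

Take $\nu_0$ and $S$ for this $B'$. For every $\nu_b$ with $b\in B$, the left side of (8) is at most $K_2L^u\delta$. For $b\notin B'$, (6) gives $g_b(\nu_b)\ge L^{u+1}\delta-K_1\delta\ge K_2L^u\delta$. Therefore
$$
(\ell_c-\ell_b)^\top\nu_b\le0\qquad(c\in S,\ b\in B\setminus B').\tag{9}
$$

**Step 3. The unobstructed case.** For $c\in S$, we have $\beta h_c^2\le r_c\le\max_bg_c(\nu_b)\le K\delta$. Hence $h_c\le K\delta^{3/2}$.

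Now let $c$ be any action and suppose that $P_c^{\nu_0}(\sigma)=0$. By (8), $P_c^{\nu_b}(\sigma)\le K\delta$ for all $b$. Hence
$$
|P_c^{\nu_b}(\sigma)-P_c^{\nu_{b'}}(\sigma)|\le2\sqrt{K\delta}\,h_c\le K\delta^{3/2}.
$$

Conditions 1 and 2 of Definition 4, together with the simplex constraints, form a linear system in $(\nu_b)_{b\in B'}$. It is feasible, since the distributions can be taken equal. We have shown that our configuration violates it by at most $K\delta^{3/2}$. Only finitely many such systems arise, so Hoffman's bound gives an exact solution $(\tilde\nu_b)_{b\in B'}$ within distance $K\delta^{3/2}$.

If $B$ is not obstructed, some $c\in S$ satisfies $\sum_{b\in B'}q_b(\ell_c-\ell_b)^\top\tilde\nu_b\le0$. With (9), this gives $\varepsilon\le r_c\le K\delta^{3/2}$. Thus $\Lambda_B(\beta)\le K\beta^{-3/4}$, and Lemma 3 with $\beta=n^{4/7}$ applies.

**Step 4. The obstructed case.** Take an obstruction, and put $r_{\min}=\min_{c\in S}r_c\in(0,1]$. Let $\varepsilon=\varepsilon_0n^{-1/3}$ for a small constant $\varepsilon_0$. In environment $b$, outcomes are i.i.d. with law $(1-\varepsilon)\nu_0+\varepsilon\nu_b$.

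An action $c\in S$ has the same signal law in all these environments. Its mean regret against $b$ in environment $b$ is $\varepsilon\rho_{cb}$, where $\rho_{cb}=(\ell_c-\ell_b)^\top\nu_b\in[-1,1]$.

For large $n$, an action $c\notin S$ has mean regret at least a constant $g\ge\varepsilon$. By condition 2, the $\chi^2$-divergence between any two of its signal laws is at most $K\varepsilon^2$, and so is the Kullback–Leibler divergence. Put $\rho_{cb}=1$ for these actions.

Fix one environment $b_0$. Suppose first that the expected number of plays outside $S$ in this environment is at least $2\varepsilon n/g$. Then the regret against $b_0$ is at least $\varepsilon n$.

Otherwise, the chain rule bounds the divergence from the law of the learner's history in environment $b_0$ to its law in any other environment by $K\varepsilon_0^3$. For small $\varepsilon_0$, Pinsker's inequality bounds the total variation distances by $r_{\min}/4$. The $q$-average of the regrets is then at least
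$$
\varepsilon\sum_bq_b\,\mathbb E_b\sum_{t=1}^n\rho_{A_tb}\ \ge\ \varepsilon\,\mathbb E_{b_0}\sum_{t=1}^n\sum_bq_b\rho_{A_tb}-\frac{\varepsilon nr_{\min}}2\ \ge\ \frac{\varepsilon nr_{\min}}2.
$$
In both cases some regret is at least $n^{2/3}/K$. ∎

## C Deferred Proofs for Section 4 (Theorem 6)

### C.1 Basic Properties

Every action $c$ other than the inspector is uniquely optimal at $u_c$, so it is Pareto optimal. The inspector has an empty cell, because the uniform mixture of the main actions has loss at most $2/3$ on every outcome. Thus the game is non-degenerate and has distinct rows.

Ordinary actions identify all plain outcomes and all off-outcomes. The indicator of $E_{lb}$ is the indicator of the inspector's symbol $(l,b)$ minus that of the off-outcomes with gate $l$ and label $b$. Every row of $\mathcal L$ is therefore a linear combination of symbol indicators, which gives (1).

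At $u_a$ with $a\in B$, the gap is at least $1/3-1/40>1/4$. A shield or helper satisfies $\ell_c\ge\sum_a\pi_a\ell_a-8.5/40$ entrywise, so it cannot be optimal with gap $1/4$. Hence $B_{1/4}=B$.

### C.2 Lower Bound

Let $n$ be large, and put
$$
\beta=n^\gamma,\qquad s=\beta^{-1/2},\qquad w=\beta^{-1/(vM)}.
$$
By (3), $sw^N=\beta/n$.

**Step 1. The adversary.** Draw $b^*$ from $q_1=(\frac{1-w}2,\frac{1-w}2,w)$. Let $q_t$ be its posterior given the actions and symbols before round $t$. The adversary can compute $q_t$ from the past. It is *active* until the first time that $|q_{tb}/q_{1b}-1|\ge1/10$ for some $b$. Afterwards it plays $u_{b^*}$, on which no action has negative regret against $b^*$.

While active, it puts $\alpha=q_{t3}/(4(1-q_{t3}))$, which is within a constant factor of $w$. It sets
$$
s_0=2s\alpha^M,\qquad s_l=s\alpha^{N-l}\quad(1\le l\le N).
$$
It draws $x_t$ by giving mass $s_l$ to $E_{lb^*}$, with a uniform coin, and spreading the remaining mass uniformly over the off-outcomes. The remaining mass is at least $1/2$.

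**Step 2. Regret in an active round.** Let $r_c$ be the conditional regret of action $c$ against $b^*$. For a helper, (4) telescopes:
$$
\frac{40r_c}{s(1-q_{t3})}=2\alpha^M\xi_J-(\alpha^M\xi_J-\alpha^N)+(\xi_N-\alpha^M\xi_J)=\xi_N+\alpha^N.
$$
Since $\max_bq_{tb}\le0.55$, a main action or a shield has $40r_c\ge(6\cdot0.45-2.5)\sum_ls_l\ge s/5$. The inspector has $r_c\ge1/2$. Thus
$$
r_c\ge\frac{\beta}{Kn}\quad\text{for all actions},\qquad r_c\ge\frac sK\quad\text{for probes}.\tag{10}
$$

**Step 3. Information in an active round.** Let $\chi_c=\sum_b\mathbb E_t(q_{t+1,b}/q_{tb}-1)^2$ when $c$ is played. Each summand is the $\chi^2$-divergence of the signal law given $b^*=b$ from the posterior mixture of these laws.

For ordinary actions the laws coincide, so $\chi_c=0$.

For the inspector, every symbol that can occur has probability at least $1/K$, and the laws differ by at most $2s$ per symbol. Hence $\chi_c\le Ks^2=K/\beta$.

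For a probe, the probability of a blank does not depend on $b^*$. Every other symbol has probability at least $\zeta/3$, where $\zeta$ is the mass of $Z$, and the laws differ by at most $s_0$ per symbol. Hence $\chi_c\le Ks_0^2/\zeta\le Kw^{2M}/(\beta\zeta)$. If $v=4$, then $w^{2M}=s$ and $\zeta\ge1/2$. If $v=2$, then $w^{2M}=s^2$ and $\zeta=s$. In both cases $\chi_c\le Ks/\beta$.

Comparing with Step 2 gives
$$
\beta\chi_c\le Kr_c\qquad\text{for all actions}.\tag{11}
$$

**Step 4. Summing.** Let $R$ be the expected regret over the active rounds among the first $n$. Let $p$ be the probability that the adversary becomes inactive by the end of round $n$. By (10), $KR\ge(1-p)\beta$.

The stopped processes $q_{tb}/q_{1b}-1$ are martingales starting at zero, and $q_{tb}/q_{1b}\le1.1$ in active rounds. Orthogonality of their increments and (11) give
$$
\frac p{100}\le1.21\ \mathbb E\sum_{t\text{ active}}\chi_{A_t}\le\frac{KR}\beta.
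$$
Hence $R\ge\beta/K$. For some value of $b^*$, the regret against it is at least $n^\gamma/K$.

### C.3 Upper Bound

By Lemma 3 with $\beta=n^\gamma$, it suffices to show that $\Lambda_B(\beta)\le K\beta^{1-1/\gamma}$ for large $\beta$.

Fix a configuration of value $\varepsilon>0$. Write $h_{\mathrm o}$ and $h_{\mathrm p}$ for the values of $h_c$ at ordinary actions and at probes, and put $h=h_{\mathrm o}+h_{\mathrm p}$. We will average (2) over a mixture of actions with loss vector $\bar\ell$. For a set $E$ of outcomes, define
$$
X(E)=40\sum_bq_b\sum_{x\in E}\nu_b(x)(\bar\ell_x-\mathcal L_{bx}).
$$
These quantities add up, over a partition of the outcomes, to $40$ times the average of $r_c$.

**Step 1. Visible sets.** If the symbol of action $c$ determines membership in $E$, then $|\sqrt{\nu_b(E)}-\sqrt{\nu_1(E)}|\le h_c$. Thus
$$
|\nu_b(E)-\nu_1(E)|\le2\sqrt{\nu_1(E)}\,h_c+h_c^2.\tag{12}
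$$
Suppose that ordinary actions determine membership in $E$, and that $40(\bar\ell_x-\mathcal L_{bx})\le y_b$ on $E$ for bounded numbers $y_b$. Put $Y=-\sum_bq_by_b$. If $\sum_bq_b|y_b|\le KY$, then (12) and the AM–GM inequality give
$$
X(E)\le-\tfrac12Y\nu_1(E)+Kh_{\mathrm o}^2.\tag{13}
$$

**Step 2. Plain outcomes and off-outcomes.** Assign to main action $a$ the unit vector $\pi=e_a$. Each mixture below avoids the inspector, has mean $\pi$ equal to $q$, and puts mass
$$
\lambda=\min\{1,\ 3(1-\max_bq_b)\}
$$
on shields and helpers.

On $u_a$ with $a\in B$, take $y_b=40(\mathbf 1[b=a]-q_a)-\lambda$. Then $Y=\lambda$ and $\sum_bq_b|y_b|\le80q_a(1-q_a)+\lambda\le81\lambda$, so (13) applies. The other plain outcomes and the off-outcomes contribute at most zero. Together, all these outcomes contribute at most $Kh_{\mathrm o}^2$.

**Step 3. Excluding $q_a>2/3$.** Suppose that $q_a>2/3$. Play $a$ with probability $1-\lambda$. For each $b\ne a$, play the shield $\frac23e_a+\frac13e_b$ with probability $3q_b$.

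On each $E_l$, take $y_b=6\cdot\mathbf 1[b\ne a]-5\lambda/2$. Then $Y=\lambda/2$ and $\sum_bq_b|y_b|\le9\lambda/2$, so (13) applies. The mixture uses only ordinary actions, and averaging (2) gives $\varepsilon+\beta h_{\mathrm o}^2\le Kh_{\mathrm o}^2$. This is impossible for large $\beta$.

**Step 4. A mixture of helpers.** We now have $\max_bq_b\le2/3$, and hence $\alpha=q_3/(4(1-q_3))\le1/2$. Put
$$
\theta_0=(K_0/\beta)^{N/(vM)}.
$$
The constant $K_0\ge1$ is chosen in Step 7, and the constants $K$ before that choice do not depend on it. Take $\beta$ large enough that $\theta_0\le1/4$.

Mix helpers so that $\pi$ has mean $q$ and $\xi$ has mean $\bar\xi$, where $\bar\xi_0=1$ and
$$
\bar\xi_l=2\alpha\bar\xi_{l-1}\quad(1\le l\le J),\qquad \bar\xi_l=\tfrac\alpha2\bar\xi_{l-1}\quad(J<l<N),\qquad \bar\xi_N=\theta:=\max\{\tfrac\alpha2\bar\xi_{N-1},\theta_0\}.
$$
The probability of a probe is $\theta\le1/4$. Since $\theta\ge(\alpha/2)^N$ and $\theta\ge\theta_0$,
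$$
\bar\xi_J\le4^J\theta^{1-M/N}\le4^J\theta\sqrt\beta.\tag{14}
$$

Write $f_{lb}=f_{lb}(\bar\xi)\in[-1,1]$, $\mu_l=\nu_1(E_l)$ and $X_l=X(E_l)$. On $E_{lb'}$, the scaled excess loss over comparator $b$ is
$$
f_{lb'}-6\cdot\mathbf 1[b'\ne b]\le f_{lb}.\tag{15}
$$
For $1\le l<N$, take $y_b=f_{lb}$. By (4) and the choice of $\bar\xi$, we have $\sum_bq_b|y_b|=3Y$. Thus (13) gives $X_l\le Kh_{\mathrm o}^2$.

For gates $0$ and $N$ we need a second bound. The $q$-average of the left side of (15) is $f_{lb'}-6(1-q_{b'})\le-1$. Replacing every $\nu_b$ by $\nu_1$ in the definition of $X_l$ therefore gives
$$
X_l\le-\mu_l+21d_l,\qquad d_l=\max_{b,b'}|\nu_b(E_{lb'})-\nu_1(E_{lb'})|.\tag{16}
$$

**Step 5. Gate $N$.** If $\theta=\alpha\bar\xi_{N-1}/2$, then (13) applies as above, with $Y=(1-q_3)\theta\ge\theta/3$.

Otherwise $\theta=\theta_0$. By (12) and (15), $X_N\le2\theta(\mu_N+h_{\mathrm o}^2)$. By (2), every $h_c$ is at most $\beta^{-1/2}$, so the representation of $E_{Nb'}$ in Appendix C.1 gives $d_N\le K\beta^{-1/2}$. Average this bound on $X_N$ and (16) with weights $1-3\theta$ and $3\theta$. In either case,
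$$
X_N\le-\theta\mu_N/6+K\theta_0\beta^{-1/2}+Kh_{\mathrm o}^2.\tag{17}
$$

**Step 6. Gate $0$.** Put $\zeta=\nu_1(Z)$. The mass of $E_{0b'}$ is the probability of the probe's symbol $b'$ minus the mass of the outcomes in $Z$ with coin $b'$. Ordinary actions determine membership in the latter set. Under $\nu_1$, both probabilities are at most $\mu_0+\zeta$. Hence (12) gives $d_0\le2\sqrt{\mu_0+\zeta}\,h+h^2$, and (16) yields
$$
X_0\le-\mu_0/2+K(\sqrt\zeta\,h+h^2).
$$
By (12) and (15), we also have $X_0\le2\bar\xi_J(\mu_0+h_{\mathrm o}^2)$. Adding $4\bar\xi_J$ times the displayed inequality cancels $\mu_0$. Using (14) and AM–GM, we obtain for large $\beta$
$$
X_0\le K\bar\xi_J(\sqrt\zeta\,h+h^2)\le\frac{\beta\theta h^2}2+\frac{K\zeta\,\theta^{1-2M/N}}\beta.\tag{18}
$$

**Step 7. Summing.** The average of $h_c^2$ under the mixture is
$$
(1-\theta)h_{\mathrm o}^2+\theta h_{\mathrm p}^2\ge\frac{h_{\mathrm o}^2+\theta h^2}2.
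$$
Averaging (2) and inserting Steps 2 and 4, (17) and (18), we get for large $\beta$
$$
\varepsilon\le K\theta_0\beta^{-1/2}+\frac{K\zeta\,\theta^{1-2M/N}}\beta-\frac{\theta\mu_N}6.
$$

If $v=4$, then $1-2M/N\le0$ and $\zeta\le1$. The middle term is at most $K\theta_0^{1-2M/N}/\beta\le K\theta_0\beta^{-1/2}$, and we take $K_0=1$.

If $v=2$, then $\zeta=\mu_N$ and $\theta^{-2M/N}\le\beta/K_0$. For a large enough $K_0$, the last term cancels the middle one.

In both cases $\varepsilon\le K\beta^{-1/2-N/(vM)}=K\beta^{1-1/\gamma}$, by (3). ∎

## D Deferred Proofs for Section 5 (Theorem 7)

### D.1 Lower Bound

Given an algorithm, choose an adversary and $b\in B_\Delta$ with $\mathsf{Reg}_n(b)\ge\mathcal V_n(B_\Delta)$. Choose $\nu^*$ at which $b$ is optimal with gap at least $\Delta$. Let the adversary overwrite the first $n$ outcomes and leave the others unchanged. Then $C\le n$, and the later rounds add nonnegative expected regret against $b$.

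### D.2 Upper Bounds

Write $\mathbb E_t$ for expectation given everything before round $t$, and put $\kappa_t=\mathbb E_t\max_a|\mathcal L_{ax_t}-\mathcal L_{ax'_t}|$. In an environment with gap at least $\Delta$,
$$
\mathbb E_t\hat y_t(b,a^*)\ge\Delta-2\kappa_t\qquad(b\in\Pi\setminus\{a^*\}).\tag{19}
$$
Statements about a phase or a trial are conditional on the history at its start. Steps 1 and 2 hold against every adversary.

**Step 1. The learning phase.** In one block, the expected regret against $a\in B$ is at most $\mathcal V_{2^j}(B)+1$. Indeed, exploration costs at most $1$ in expectation. The environment and the exploration coins together form an adaptive adversary for the base algorithm. If the base algorithm receives fewer than $2^j$ rounds, we extend its run with outcomes drawn from a point of $\mathcal C_a$. This cannot decrease its expected regret against $a$.

For $b\in\Pi$, let $\rho_b$ be the sum over the blocks of the expected regret against $b$, each conditioned on the start of its block. Then
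$$
\rho_a\le V_j:=j^4(\mathcal V_{2^j}(B)+1)\qquad\text{for all }a\in B.
$$
If the horizon interrupts the phase, nothing is marked. Otherwise, except with probability $Ke^{-j^2/K}$, all $a,b\in\Pi$ satisfy
$$
\Big|\sum_t\big(\hat y_t(b,a)-\mathbb E_t\hat y_t(b,a)\big)\Big|\le U_j,\qquad \Big|\sum_t\mathbb E_t\hat y_t(b,a)-(\rho_a-\rho_b)\Big|\le U_j.\tag{20}
$$
Both follow from Freedman's inequality (1975). It bounds the probability of a deviation of size $u$ by $2\exp(-u^2/(2V+2Lu/3))$ when the increments are bounded by $L$ and the total conditional variance by $V$. We apply it to rounds for the first bound and to blocks for the second. In both cases $L\le K2^j$, $V\le Kj^44^j$ and $u=j^32^j$.

On the event (20), a marked action $b$ has $\rho_b\le\rho_a-U_j\le V_j-U_j$ for some $a\in B$. Since $U_je^{-j^2/K}$ is bounded,
$$
\mathbb E\big[\rho_b+U_j\mathbf 1[b\text{ is marked}]\big]\le V_j+K\qquad(b\in B).\tag{21}
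$$

**Step 2. Regret in a trial.** While a trial runs,
$$
W\le e^{D/j}W<8W_0\le\frac1{4c_{\mathcal G}j^2},
$$
so $\eta\le1/j$. The increment $z_b=\hat y_t(b,a)-\eta$ satisfies
$$
|z_b|\le\frac{2c_{\mathcal G}}\eta\le\frac{\Psi_b}2,\qquad \mathbb E_tz_b^2\le\frac{4c_{\mathcal G}^2}\eta\le\frac{c_{\mathcal G}\Psi_b}j.\tag{22}
$$
In particular, $\Psi_b$ stays positive. The conditional regret of a round against $b\ne a$ is at most $-\mathbb E_tz_b$. The expected regret of the trial against $b$ is therefore at most the initial value of $\Psi_b$.

Each round increases $e^{D/j}$ by at most $2We^{D/j}\le2$, so $D\le j\log(1+2T)$. The regret against the candidate itself is thus at most $\mathbb E\sum_t\eta\le Kj^2\log T$.

There are at most $k$ trials in an epoch. Their total expected regret against $b$ is at most $U_j\mathbf 1[b\text{ is marked}]+Kj^2\log T$. With (21), the expected regret of epoch $j$ is at most
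$$
Kj^4(\mathcal V_{2^j}(B)+\log T)\ \text{ for }b\in B,\qquad Kj^4(2^j+\log T)\ \text{ for }b\in\Pi.\tag{23}
$$

**Step 3. The trial of $a^*$ rarely fails.** We use $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$. By (19) and (22), the next value $W'$ of $W$ satisfies
$$
\mathbb E_tW'\le W-\Big(\Delta-2\kappa_t-\frac{1+2c_{\mathcal G}}j\Big)\sum_{b\ne a^*}\Psi_b^{-2}.
$$
Also $W^2/k\le\sum_b\Psi_b^{-2}\le W^2$. Hence there is a constant $j_\Delta$ such that, for $j\ge j_\Delta$,
$$
\mathbb E_tW'\le W(1-W/j)+2\kappa_tW^2.
$$
Since $e^x(1-x)\le1$, the conditional increase of $e^{D/j}W$ in one round is at most $6\kappa_t(8W_0)^2$. This quantity starts at $W_0$, and the trial fails when it reaches $8W_0$. Optional stopping and Markov's inequality give
$$
\Pr(\text{the trial of }a^*\text{ fails})\le\frac18+48W_0\,\mathbb E\sum_{t\text{ in the trial}}\kappa_t.\tag{24}
$$

**Step 4. Proof of (i).** Let $p_j$ be the probability that epoch $j$ starts. Enlarge $j_\Delta$ so that $j_\Delta\ge8/\Delta$ and (20) fails with probability at most $1/8$ for $j\ge j_\Delta$.

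Suppose that (20) holds and that $\sum_t\kappa_t\le\Delta j^42^j/4$ over the learning phase. Since $a^*\in B$, (19) shows that every $b\ne a^*$ is marked. The trial of $a^*$ then has $W_0\le k^22^{-j}$.

Epoch $j+1$ starts only if that trial fails. Markov's inequality for $\sum_t\kappa_t$ and (24) therefore give
$$
p_{j+1}\le p_j/4+K2^{-j}C\qquad(j\ge j_\Delta).
$$
By induction, $p_j\le\min\{1,K(1+C)2^{-j}\}$. With (23),
$$
\mathsf{Reg}_T(a^*)\le K\sum_{j\ge1}\min\{1,(1+C)2^{-j}\}\,j^4(j2^{\gamma j}+\log T).
$$
Splitting the sum at $2^j=C+2$ proves (i).

**Step 5. Proof of (ii).** When $C=0$, (24) gives $p_{j+1}\le p_j/8$ for $j\ge j_\Delta$, regardless of the marks. The second bound in (23) then sums to at most $K\log T$.

**Step 6. Proof of (iii).** Steps 1–3 apply in each epoch to the set used in that epoch. The bounds on $p_j$ are therefore unchanged, and (ii) still holds.

Against any adversary, the maximum defining $\mathsf{Reg}_T$ is attained in $\Pi$, and only epochs with $2^{j-1}\le T$ start. For $2^j\le T^{2/3}$, use the second bound in (23). For the later epochs, use the first bound with $\mathcal V_{2^j}(\Pi)\le Kj2^{2j/3}$ from Theorem 5. The total is $\widetilde O(T^{2/3})$.

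In the setting of (i), the later epochs contribute at most
$$
K(1+C)\sum_{2^j>T^{2/3}}2^{-j}j^4(j2^{2j/3}+\log T)=(1+C)\,\widetilde O(T^{-2/9}),
$$
which is bounded when $C\le T^{1/5}$. ∎
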